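# Strategic Classification with Randomised Classifiers: A Short Proof by Counting Acceptances

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learner facing strategic Agents can sometimes lower its risk by mixing two classifiers. Geary and Gouk express the change in risk as a sum over six regions of the feature space, and prove this by enumerating the ways in which an Agent can be classified before and after gaming. We give a short proof that tracks only the number of components accepting the Agent. One comparison of three numbers describes the response to the mixture and to each component, and one subtraction produces the decomposition. The argument applies to every hypothesis class, feature space and data distribution. It also covers a tie that the original enumeration omits, which can contribute an additional term.

## 1 Introduction

People who know how a lender or an admissions office makes its decisions have a reason to adjust what they report. Strategic Classification (Hardt et al., 2016) treats this as a game: a *Learner* announces a decision rule, and *Agents* may pay to change their features before the rule is applied.

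Geary and Gouk (2025) let the Learner announce a distribution over classifiers. Their Theorem 1 says that a uniform mixture of two classifiers beats every deterministic classifier exactly when its advantage over its own components, $\Lambda$, exceeds their combined excess risk. That statement is a rearrangement of definitions. The substance lies in their Theorem 2, which computes $\Lambda$ and attributes it to three mechanisms: Dilution, Deterrence and Settling. Its proof, the only earlier one known to us, uses two lemmas, three best response calculations, and a nested enumeration with fourteen terminal cases, four of which follow by symmetry.

Most of these cases differ in which component accepts the Agent, or in how the Agent was classified initially. Neither distinction is needed to compute $\Lambda$. This note makes two contributions:

- We prove the decomposition from a single best response calculation and a three-row table, with no auxiliary lemmas. This gives a formula with three sets, of which the original regions are pieces.
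- We allow any choice between equally good gaming actions, and determine exactly when such ties add a term to the original formula.

## 2 Related Work

**Randomised Strategic Classification.** Braverman and Garg (2020) show that randomisation can benefit the Learner when features are one dimensional. Ahmadi et al. (2023), working in an online setting, point out that the acceptance probabilities of a randomised classifier are all that either player needs to know. We use this fact throughout. The model, regions and results below are those of Geary and Gouk (2025), apart from the tie term. The three payoffs that we compare also appear in their proof, in the case where both components initially reject the Agent. Our observation is that this comparison is valid for every Agent, and for deterministic classifiers too, so it can replace the rest of the enumeration.

**Adversarial Robustness.** Dbouk and Shanbhag (2023) compute the adversarial risk of a mixture by grouping perturbations according to the components they fool. Gnecco Heredia et al. (2023) write the advantage of a mixture as an expected "matching penny gap": the mass of components that can be fooled separately, less the mass that can be fooled at once. Our difference of acceptance counts is the strategic analogue of that gap. Their adversary maximises error within a budget, whereas an Agent trades acceptance against cost, and we do not use their results.

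## 3 Strategic Classification with Mixtures

Let $(x,y)$ be drawn from a distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a measurable space. Let $\mathcal F$ be a family of classifiers $\mathcal X\to\{-1,1\}$, and say that $g$ *accepts* $z$ if $g(z)=1$. Moving from $x$ to $z$ costs $c(x,z)\ge0$, with $c(x,x)=0$.

When the Learner announces a distribution $Q$ over $\mathcal F$, an Agent at $x$ reports

$$
\Delta_Q(x)\in\operatorname*{arg\,max}_{z\in\mathcal X}\ \mathbb E_{g\sim Q}[g(z)]-c(x,z).
$$

The Agent stays at $x$ whenever staying is optimal. Other ties may be resolved in any way. The strategic risk is

$$
R(Q):=\mathbb E_{g\sim Q}\,P\big(g(\Delta_Q(x))\ne y\big).
$$

We write $\Delta_g$ and $R(g)$ when $Q$ is the point mass at $g$. As is implicit in the original formulation, best responses exist, and the classifications and cost infima that we use are measurable in $x$.

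## 4 When Mixing Helps

Fix $f,f'\in\mathcal F$, let $Q$ be their uniform mixture, and define

$$
\Lambda(f,f'):=R(f)+R(f')-2R(Q).
$$

Let $R^*:=\inf_{g\in\mathcal F}R(g)$, and let $\mathcal E(g):=R(g)-R^*$ denote excess risk. For completeness we begin with the criterion for improvement and its original proof.

**Theorem 1** (Geary and Gouk). *$R(Q)<R^*$ holds exactly when $\Lambda(f,f')>\mathcal E(f)+\mathcal E(f')$. Any optimal distribution $Q^*$ then satisfies $R(Q^*)\le R(Q)<R^*$.*

*Proof.* The definitions give $2(R^*-R(Q))=\Lambda(f,f')-\mathcal E(f)-\mathcal E(f')$, and optimality gives $R(Q^*)\le R(Q)$. ∎

### 4.1 Where the Advantage Comes From

With $\inf\emptyset=\infty$, the costs of being accepted by both components, by $f$ only, and by $f'$ only are

$$
\begin{aligned}
j(x)&:=\inf\{c(x,z): f(z)=f'(z)=1\},\\
p(x)&:=\inf\{c(x,z): f(z)=1,\ f'(z)=-1\},\\
q(x)&:=\inf\{c(x,z): f(z)=-1,\ f'(z)=1\}.
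\end{aligned}
$$

Put $s:=\min(p,q)$ and $t:=\max(p,q)$. Suppressing the argument $x$, the six regions of Geary and Gouk are

$$
\begin{aligned}
A&:=\{f=f'=-1,\ s<1,\ s<j-1,\ \min(j,t)<2\},\\
B&:=\{f=f'=-1,\ j\ge2,\ p\in[1,2),\ q\in[1,2)\},\\
C_f^{\rm prot}&:=\{f=f'=-1,\ j\ge2,\ p\in[1,2),\ q\ge2\},\\
C_{f'}^{\rm prot}&:=\{f=f'=-1,\ j\ge2,\ q\in[1,2),\ p\ge2\},\\
W_f&:=\{f=1,\ f'=-1,\ j\ge1,\ \min(j,q)<2\},\\
W_{f'}&:=\{f=-1,\ f'=1,\ j\ge1,\ \min(j,p)<2\}.
\end{aligned}
$$

We also record the Agents who are indifferent between gaming one component and gaming both, and who choose one:

$$
T:=\{f=f'=-1,\ s=j-1<1,\ f\circ\Delta_Q\ne f'\circ\Delta_Q\}.
$$

Regions are weighted by the signed measure $\beta(S):=P(x\in S,\,y=-1)-P(x\in S,\,y=1)$.

**Theorem 2.** *For all $f,f'\in\mathcal F$,*

$$
\Lambda(f,f')=\beta(A)+2\beta(B)+\beta(C_f^{\rm prot})+\beta(C_{f'}^{\rm prot})+\beta(W_f)+\beta(W_{f'})+\beta(T).
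$$

The first six terms are the formula of Geary and Gouk. The last vanishes if the tie has probability zero, or if indifferent Agents game both components. Appendix A shows that it cannot be dropped in general.

*Proof.* Let $k(z)\in\{0,1,2\}$ be the number of components accepting $z$. Count the acceptances that an Agent obtains against the mixture, and against the two components separately:

$$
n(x):=k(\Delta_Q(x)),\qquad a(x):=\mathbf 1[f(\Delta_f(x))=1]+\mathbf 1[f'(\Delta_{f'}(x))=1].
$$

The standard identity $\mathbf 1[\hat y\ne y]=\mathbf 1[y=1]-y\,\mathbf 1[\hat y=1]$ gives

$$
\Lambda(f,f')=\mathbb E[-y\,(a-n)]=\int(a-n)\,d\beta. \tag{1}
$$

*The best response.* Since $\mathbb E_{g\sim Q}[g(z)]=k(z)-1$, the Agent maximises the payoff $k(z)-c(x,z)$. Points with $k=0$ pay at most $u_0:=0$, while staying pays $k(x)\ge0$. Over points with $k=1$ and $k=2$, the payoff has supremum $u_1:=1-s$ and $u_2:=2-j$ respectively. The optimal payoff is thus at least every $u_i$ and at most $u_n$, so it equals

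$$
u_n=\max\{0,\ 1-s,\ 2-j\}. \tag{2}
$$

If this maximum is zero, then $k(x)=0$ and the Agent stays, so $n=0$. Hence

$$
n>0\iff u_n>0\iff s<1\ \text{ or }\ j<2. \tag{3}
$$

The classifier $f$ is itself the mixture of the pair $(f,f)$, for which $s$ becomes $\infty$ and $j$ becomes $\min(j,p)$. Applying (3) to this pair, and likewise to $(f',f')$, gives

$$
a=\mathbf 1[\min(j,p)<2]+\mathbf 1[\min(j,q)<2].
$$

*The subtraction.* This expression is symmetric in $p$ and $q$, so they may be replaced by $s$ and $t$. We obtain:

| $n$ | Consequence of (3) | $a-n$ |
|:-:|:-:|:-:|
| $2$ | $j<2$ | $0$ |
| $1$ | $s<1$ | $\mathbf 1[\min(j,t)<2]$ |
| $0$ | $j\ge2$ | $\mathbf 1[p<2]+\mathbf 1[q<2]$ |

Substituting into (1),

$$
\Lambda(f,f')=\beta\{n=1,\ \min(j,t)<2\}+\beta\{n=0,\ p<2\}+\beta\{n=0,\ q<2\}. \tag{4}
$$

*Naming the sets.* We have shown that $\{n=0\}=\{s\ge1,\ j\ge2\}\subseteq\{k=0\}$. The last two sets in (4) are therefore $B\sqcup C_f^{\rm prot}$ and $B\sqcup C_{f'}^{\rm prot}$.

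By (2) and (3), $n=1$ requires $s<1$ and $s\le j-1$, and it holds whenever both inequalities are strict. So the first set in (4) meets $\{k=0\}$ in $A\sqcup T$, and it misses $\{k=2\}$, where $j=0$. On $\{k=1\}$ we have $s=0$ and staying pays $u_1$, so $n=1$ exactly when $j\ge1$. There $t=q$ if $f(x)=1$, and $t=p$ otherwise, so the rest of the first set is $W_f\sqcup W_{f'}$. ∎

The three mechanisms correspond to two rows of the table.

- **Deterrence** is the row $n=0$. The Agent gives up every acceptance that was affordable separately. Region $B$ has coefficient two because it lies in both of the corresponding sets.
- **Dilution** and **Settling** together form the row $n=1$. The Agent takes one acceptance where two were affordable separately. Settling is the special case in which the Agent starts with that acceptance.

The sufficient condition and the lower bound of Geary and Gouk follow directly, with $T$ counted as part of Dilution in the former.

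**Corollary 1.** *Suppose $R(f)=R(f')=R^*$. If $\beta$ is non-negative on each of $A\cup T$, $B$, $C_f^{\rm prot}$, $C_{f'}^{\rm prot}$, $W_f$ and $W_{f'}$, and positive on at least one, then $R(Q)<R^*$.*

*Proof.* Theorem 2 gives $\Lambda(f,f')>0=\mathcal E(f)+\mathcal E(f')$, so Theorem 1 applies. ∎

**Proposition 1.** *Let $\mathrm{FN}(g):=P(g(x)=-1,\,y=1)$. Let $N(f,f')$ be the sum of the first six terms in Theorem 2, with each $\beta(S)$ replaced by $P(x\in S,\,y=-1)$. Then*

$$
\Lambda(f,f')\ge N(f,f')-\mathrm{FN}(f)-\mathrm{FN}(f').
$$

*Proof.* By the pointwise description of $a-n$ above, negative Agents contribute $N(f,f')+P(x\in T,\,y=-1)$ to (1). A best response pays at least as much as staying, so $n\ge k(x)$ and $a-n\le2-k(x)$. Positive Agents therefore subtract at most $\mathbb E[(2-k(x))\mathbf 1[y=1]]=\mathrm{FN}(f)+\mathrm{FN}(f')$. ∎

## 5 Discussion

**Why does one calculation suffice?** An Agent's starting position is already recorded in the costs: one initial acceptance makes $s=0$, and two make $j=0$. Including the payoff $0$ in the comparison does not affect such an Agent, so (2) holds for everyone. The loss is affine in the acceptance indicator, so the labels are handled once, in (1). The initial classifications return only when we cut the sets in (4) into the named regions.

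**Limitations.** We keep the scope of the original theorem: two components, equal weights, and Agents who share a cost function and maximise expected utility. The proof evaluates a given mixture and does not address how to learn a good one.

## 6 Conclusions

The advantage of a uniform mixture of two classifiers is the number of acceptances it denies to each Agent, integrated against the class bias $\beta$. Comparing three payoffs determines this number and yields the decomposition of Geary and Gouk, together with the exact contribution of ties.

## A The Tie Term in Theorem 2

For an Agent who is rejected by both components and finds gaming worthwhile, the original proof treats $s<j-1$ and $s>j-1$, but not $s=j-1$. By Theorem 2, the six-term formula is correct precisely when $\beta(T)=0$.

Geary and Gouk's model has indifferent Agents take the cheapest action, and under that rule $\beta(T)$ can be non-zero. Take $\mathcal X=\mathbb R$ and $c(x,z)=|x-z|$, with all probability mass at $(x,y)=(0,-1)$. Let $f$ accept $[1/2,\infty)$ and let $f'$ accept $[3/2,\infty)$. At the origin, $p=1/2$, $q=\infty$ and $j=3/2$.

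The Agent games each classifier separately, so $R(f)=R(f')=1$. Against the mixture, the optimal reports are $1/2$ and $3/2$, and the Agent takes the cheaper one. Thus $R(Q)=1/2$ and $\Lambda(f,f')=1$. The origin lies in none of the six regions, and the whole advantage comes from $\beta(T)=1$.

Under the cheapest-action rule, if the infimum $s$ is attained, every Agent with $f=f'=-1$ and $s=j-1<1$ belongs to $T$. In that setting the original statement becomes exact on replacing $s<j-1$ by $s\le j-1$ in the definition of $A$.
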